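# Generating weighted Bures states: posterior and Gibbs ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osipov, Sommers and Życzkowski showed that one Gaussian matrix and one Haar unitary matrix produce a random Bures state. We extend their formula to the Bures measure multiplied by any integrable product of powers of the leading principal minors. The construction is exact, involves no rejection, and covers real, complex and quaternionic states of every size and rank. For complex states it samples the posterior of the Bures prior after Keyl's collective measurement, at a cost independent of the number of copies, and gives the Bayesian mean in closed form. For complex states of full rank and size $N$ we also sample exactly the Bures measure weighted by $e^{-\mathrm{Tr}E\rho}$. For every Hermitian $E$ this takes at most $120N$ trials on average.

## 1. Introduction

The Bures measure [2,3] is a standard choice of prior for an unknown mixed state. Osipov, Sommers and Życzkowski [1] proved that it is the law of
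$$
\rho_B=\frac{(1+U)GG^\dagger(1+U)^\dagger}{\mathrm{Tr}\,[(1+U)GG^\dagger(1+U)^\dagger]},\tag{1}
$$
where $G$ is a square complex Ginibre matrix and $U$ is an independent Haar unitary matrix. They also gave a real version, and proposed (1) as the first step of Bayesian state estimation.

The construction has since been varied in several ways. Sums of more unitary matrices were considered in [5]. Giving $U$ the weight $|\det(1+U)|^{2a}$ leads to Bures states of lower rank and to the generalised Bures–Hall ensemble [6,7], and this law of $U$ can be sampled by the method of [8]. Miller [9] found a recipe for the Bogoliubov–Kubo–Mori metric.

All these ensembles are unitarily invariant, whereas measurement data or a Hamiltonian single out a basis. For the Hilbert–Schmidt measure one breaks the invariance by changing the covariance of the Wishart matrix [10], or the degrees of freedom in its triangular factor [11]. Both devices rely on the simple behaviour of the flat measure under $W\mapsto XWX^\dagger$, which the Bures measure does not share. We show that both deformations nevertheless have exact Bures counterparts.

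Let $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$, of real dimension $\beta=1,2$ or $4$. Let $\mu_B$ be the Bures measure on states over $\mathbb F$ of size $N\ge2$ and rank $M$, where $1\le M\le N$. For $m\in\mathbb R^M$ define
$$
F_m(\rho)=\prod_{k=1}^M(\det\rho^{(k)})^{m_k-m_{k+1}},\qquad m_{M+1}=0,\tag{2}
$$
where $\rho^{(k)}$ is the upper left $k\times k$ block. Put
$$
a_i=m_i+\tfrac\beta2(M-i+1),\qquad s_i=m_i+\tfrac\beta2(N-i)+\tfrac12 .\tag{3}
$$
Consider the following algorithm, in which all random variables are independent.

a) Take an $N\times M$ matrix $T$ with zeros above the diagonal. Its entries below the diagonal have density $\propto e^{-|z|^2}$ on $\mathbb F$, and $T_{ii}$ is the square root of a gamma variable of shape $a_i$ and scale 1.

b) For $1\le i<j\le M$ take $y_{ij}\in\mathbb F$ with density $\propto(1+|y|^2)^{-s_i-s_j-\beta/2}$. Take $y_{ii}$ purely imaginary, with density $\propto(1+|y|^2)^{-s_i-(\beta-1)/2}$. In the real case $y_{ii}=0$.

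c) Start from the $M\times M$ matrix $U=-1$. Go through the pairs $i\le j$ in lexicographic order and update
$$
U\leftarrow\Theta(-\omega_i)\,U\,\Theta(\omega_i)\quad(j=i),\qquad
U\leftarrow R_{ij}\,U\,R_{ij}^\dagger\quad(j>i).\tag{4}
$$
Here $\omega_i=(1-y_{ii})/|1-y_{ii}|$ and $\Theta(\omega)=\mathrm{diag}(1,\dots,1,\omega)$. The unitary matrix $R_{ij}$ differs from the identity only in rows and columns $M+i-j$ and $M+i-j+1$, where it has the block
$$
\frac1{\sqrt{1+|y_{ij}|^2}}\begin{pmatrix}y_{ij}&1\\1&-\bar y_{ij}\end{pmatrix}.
$$

d) Return
$$
\rho_m=\frac{T(1+U)(1+U)^\dagger T^\dagger}{\mathrm{Tr}\,[T(1+U)(1+U)^\dagger T^\dagger]}.\tag{5}
$$

**Theorem 1.** *The measure $F_m\,d\mu_B$ is finite if and only if $a_i>0$ and $s_i>0$ for all $i\le M$. In that case its normalisation is the law of $\rho_m$, and its mass is $Z(m)/Z(0)$, where*
$$
Z(m)=\frac1{\Gamma(s_1+\dots+s_M)}\prod_{i=1}^M\frac{\Gamma(a_i)\Gamma(s_i)}{\Gamma(s_i+\frac{\beta-1}2)}\prod_{i<j\le M}\frac{\Gamma(s_i+s_j)}{\Gamma(s_i+s_j+\frac\beta2)}.\tag{6}
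$$

Formula (1) corresponds to $\mathbb F=\mathbb C$, $M=N$, $m=0$. The function $F_m$ is the likelihood of Keyl's tomographic measurement [12,13]. For this measurement, Theorem 1 therefore carries the programme of [1] from the prior to the posterior.

Throughout, we count as one operation an exact arithmetic operation, an evaluation of an elementary function, or a draw of a uniform, normal or gamma variable. Each $y_{ij}$ is a Gaussian divided by the square root of a gamma variable. Thus (5) costs $O(N^2M)$ operations for every $m$.

The second deformation couples the state to an external matrix.

**Theorem 2.** *Let $\mathbb F=\mathbb C$ and $M=N$, and let $K$ and $E$ below be given in diagonal form.*

*(i) For every positive definite $K$, a state with law $\propto(\mathrm{Tr}K\rho)^{-N^2/2}d\mu_B$ can be generated exactly in $O(N^3)$ operations on average.*

*(ii) For every Hermitian $E$, a state with law $\propto e^{-\mathrm{Tr}E\rho}d\mu_B$ can be generated exactly with at most $120N$ calls to (i) on average.*

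The bounds are uniform in $K$ and $E$, so (ii) holds at every temperature. Related Bures ensembles with fixed energy were studied analytically in [14].

Several of our tools are borrowed. The Gaussian integral of section 2 adapts the one in [1,3]. The coordinates $y_{ij}$ are an explicit form of the rank-one reduction of Gindikin and Karpelevich [15]; see [16] for related matrix integrals. Theorem 2 uses the determinantal sampler of [17] and an envelope modelled on that of [18] for the Bingham distribution.

Section 2 fixes the ensembles and section 3 proves Theorem 1. Bayesian estimation is treated in section 4, and Theorem 2 is proved in section 5. The change of variables behind (4) is carried out in the appendix.

## 2. Bures ensembles of given rank

Under the probability measure $\mu_B$ the eigenvectors are Haar distributed and independent of the eigenvalues. The nonzero eigenvalues have density proportional to
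$$
\delta\Big(1-\sum_i\lambda_i\Big)\prod_{i=1}^M\lambda_i^{\beta(N-M)/2-1/2}\prod_{i<j}\frac{|\lambda_i-\lambda_j|^\beta}{(\lambda_i+\lambda_j)^{\beta/2}}.\tag{7}
$$
For $\beta=1,2$ this is the Bures volume computed in [3, eq. (3.31)]. For $\beta=4$ we take (7) as the definition.

On unnormalised matrices $W=S\rho$, with $S=\mathrm{Tr}W$, set
$$
d\nu(W)=S^{D-1}dS\,d\mu_B(\rho),\qquad D=\sum_{i=1}^M\Big(\tfrac\beta2(N-i)+\tfrac12\Big).\tag{8}
$$
By homogeneity, the eigenvalue density of $\nu$ is proportional to (7) without the delta function.

Almost every $W$ equals $CC^\dagger$ for a unique lower triangular $N\times M$ matrix $C$ with positive diagonal. Then $F_m(W)=\prod_iC_{ii}^{2m_i}$, which also fixes the meaning of (2) over $\mathbb H$.

Write $\|X\|^2=\sum|X_{ij}|^2$. Let $dA$ be Lebesgue measure on $\mathbb F^{N\times M}$, and $d\Omega$ Lebesgue measure on the anti-Hermitian $M\times M$ matrices over $\mathbb F$.

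**Lemma 1.** *There is a constant $c=c(N,M,\beta)>0$ such that, for all measurable $\Phi\ge0$,*
$$
\int\Phi\,d\nu=c\int dA\int d\Omega\;e^{-\|A\Omega\|^2}\,\Phi(AA^\dagger).\tag{9}
$$

**Proof.** Unitary conjugation preserves $d\Omega$, so in the inner integral we may take $A^\dagger A=\mathrm{diag}(\lambda_i)$. Then
$$
\|A\Omega\|^2=\sum_i\lambda_i|\Omega_{ii}|^2+\sum_{i<j}(\lambda_i+\lambda_j)|\Omega_{ij}|^2 .
$$
Each $\Omega_{ii}$ has $\beta-1$ real components. The inner integral is therefore proportional to $\prod_i\lambda_i^{-(\beta-1)/2}\prod_{i<j}(\lambda_i+\lambda_j)^{-\beta/2}$. The measure $dA$ is unitarily invariant and gives the $\lambda_i$ the density $\prod_i\lambda_i^{\beta(N-M+1)/2-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta$, up to a constant [19, ch. 3]. The product of these two expressions is (7) without the delta function. ∎

The matrix $\Omega$ multiplies $A$ on the right, so it acts on the purifying system. This leaves us free to distinguish a basis of $\mathbb F^N$.

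## 3. Generating Bures states weighted by minors

We apply (9) to the measure $F_m(W)e^{-\mathrm{Tr}W}d\nu(W)$. Write $A=CV$, with $C$ as in section 2 and $V$ a unitary $M\times M$ matrix. Orthogonalising the first $M$ rows of $A$ in turn gives the usual Jacobian,
$$
dA\propto\prod_iC_{ii}^{\beta(M-i+1)-1}\,dC\,dV .
$$
After $V\Omega V^\dagger$ is renamed $\Omega$, the integrand no longer depends on $V$. Hence our measure is proportional to the image, under $C\mapsto CC^\dagger$, of
$$
\prod_iC_{ii}^{2a_i-1}\,e^{-\mathrm{Tr}\,C(1+\Omega\Omega^\dagger)C^\dagger}\,dC\,d\Omega .
$$
Here and below the constants of proportionality do not depend on $m$.

Let $1+\Omega\Omega^\dagger=LL^\dagger$, with $L$ lower triangular and $L_{ii}>0$, and substitute $T=CL$. This is a triangular linear map on lower triangular matrices, with $T_{ii}=C_{ii}L_{ii}$. Column $i$ has $1+\beta(N-i)$ real coordinates, so $dT=\prod_iL_{ii}^{1+\beta(N-i)}dC$. The measure splits into two factors,
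$$
\Big(\prod_iT_{ii}^{2a_i-1}e^{-\|T\|^2}dT\Big)\Big(\prod_iL_{ii}^{-2\sigma_i}\,d\Omega\Big),\tag{10}
$$
where
$$
\sigma_i=a_i+\tfrac\beta2(N-i)=s_i+\tfrac\beta2(M-i+1)-\tfrac12,\qquad W=TL^{-1}(L^{-1})^\dagger T^\dagger .
$$
The first factor is the law in step a).

For the second factor we use Lemma 2, proved in the appendix. It supplies coordinates $(y_{ij})_{i\le j}$ for $\Omega$ such that, with $\tau_{ij}=\tau_{ji}=1+|y_{ij}|^2$ and with $U$ given by (4),
$$
L_{ii}^2=\prod_{j=1}^M\tau_{ij},\tag{11}
$$
$$
d\Omega=\prod_i\tau_{ii}^{\beta(M-i)/2}\prod_{i<j}\tau_{ij}^{\beta(2M-i-j+1)/2-1}\,dy,\tag{12}
$$
$$
(1+U)(1+U)^\dagger=4L^{-1}(L^{-1})^\dagger .\tag{13}
$$
By (11) and (12), the second factor in (10) equals
$$
\prod_i\tau_{ii}^{-s_i-(\beta-1)/2}\prod_{i<j}\tau_{ij}^{-s_i-s_j-\beta/2}\,dy .
$$
This is the law in step b). By (13), $W/\mathrm{Tr}W$ is the matrix (5).

Next we compute the mass. For $d\ge1$ we have
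$$
\int_{\mathbb R^d}(1+|y|^2)^{-s-d/2}dy=\pi^{d/2}\frac{\Gamma(s)}{\Gamma(s+d/2)}
$$
if $s>0$, and the integral diverges otherwise. So (10) is finite exactly when all $a_i$ and $s_i$ are positive. (For $\beta=1$ there is no integral over $y_{ii}$, but then $s_i\ge a_i$.)

Put $|s|=\sum_{i\le M}s_i=D+\sum_im_i$. By (8),
$$
F_m(W)e^{-\mathrm{Tr}W}d\nu(W)=S^{|s|-1}e^{-S}dS\cdot F_m(\rho)\,d\mu_B(\rho).\tag{14}
$$
If all $a_i,s_i$ are positive, comparison with (10) shows that $\rho_m$ has the stated law. It also shows that $\int F_md\mu_B$ is a constant multiple of $Z(m)$, and setting $m=0$ fixes the constant.

Suppose instead that $a_i\le0$ or $s_i\le0$ for some $i$. If $|s|>0$, then (14) forces $\int F_md\mu_B=\infty$. The case $|s|\le0$ reduces to this one: on states $C_{jj}\le1$, so raising an exponent can only decrease $F_m$. For $M\ge2$ raise some $m_j$, $j\ne i$, until $|s|>0$. For $M=1$ we have $s_1>a_1$, and we raise $m_1$ until $a_1=0$. This completes the proof of Theorem 1. ∎

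Let us check how (1) is recovered for $\mathbb F=\mathbb C$, $M=N$, $m=0$. Denote by $\Omega_0$ the variable in (9) before renaming. Then $G=A(1+\Omega_0)$ is a Ginibre matrix independent of $\Omega_0$, and $\Omega_0$ has density $\propto|\det(1+\Omega_0)|^{-2N}$. By [1, Lemma 1], $U_0=(1-\Omega_0)(1+\Omega_0)^{-1}$ is Haar distributed. We have $G=TO$, where $O=L^{-1}(1+\Omega)V$ is unitary, and (A.3) gives $U=OU_0O^\dagger$. Thus $U$ is Haar distributed and $T(1+U)=G(1+U_0)O^\dagger$. This is (1) with its two factors interchanged, which does not affect the law of the state.

Other choices of $m$ give known spectral ensembles. Take again $\mathbb F=\mathbb C$ and $M=N$. If the numbers $m_i-i$ are distinct, the Gelfand–Naimark formula [20] states that
$$
\int_{U(N)}F_m(V\rho V^\dagger)\,dV\propto\frac{\det[\lambda_j^{m_i+N-i}]}{\prod_{i<j}(\lambda_i-\lambda_j)} .
$$
Choose $m_i=a+\frac12+(\theta-1)(N-i)$, with $a>-1$ and $\theta>0$. The eigenvalues of $\rho_m$ then have density proportional to
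$$
\prod_i\lambda_i^a\prod_{i<j}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}(\lambda_i^\theta-\lambda_j^\theta)
$$
on the simplex. So (5) is a matrix model for the interpolating ensemble of Wei and Witte [21], throughout its range of parameters.

## 4. Posterior states and the Bayesian mean

In this section $\mathbb F=\mathbb C$. Keyl's measurement acts on $n$ copies of $\rho$. Its outcome is a partition $m$ of $n$ and a matrix $V\in U(N)$. With respect to counting and Haar measure, the outcome has density
$$
f_m\,d_m\,F_m(V^\dagger\rho V),\tag{15}
$$
where $f_m$ and $d_m$ are the dimensions of the corresponding irreducible representations of $S_n$ and $U(N)$ [12], [13, section 4]. If $\rho$ has rank $M$, only partitions with at most $M$ rows occur. Bayesian estimation from collective measurements on qubits was studied in [22].

Set $m_j=0$ for $j>M$, and $s_j=m_j+N-j+\frac12$ for all $j\le N$.

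**Corollary.** *Take the Bures prior of rank $M$, and let Keyl's measurement on $n$ copies give the outcome $(m,V)$. The prior probability of $m$ is $f_md_mZ(m)/Z(0)$, and the posterior is the law of $V\rho_mV^\dagger$. The posterior mean is $V\,\mathrm{diag}(p_1,\dots,p_N)\,V^\dagger$, where*
$$
\sum_{l=1}^kp_l=\sum_{i=1}^{\min(k,M)}\frac{m_i+M-i+1}{n+MN-M^2/2}\ \prod_{j=1}^M\frac{s_i+s_j}{s_i+s_j+1}\prod_{j\le k,\ j\ne i}\frac{s_i-s_j+1}{s_i-s_j}.\tag{16}
$$

**Proof.** The first two claims follow from (15), Bayes' rule, the unitary invariance of $\mu_B$ and Theorem 1. The mean of $\rho_m$ is diagonal, because $F_m$ is invariant under conjugation by diagonal unitary matrices.

Let $\Phi_m(\rho)=\int F_m(V^\dagger\rho V)dV$. Lemma 4.4 of [13], combined with Weyl's dimension formula, states that
$$
\int F_m(V^\dagger\rho V)\sum_{l\le k}(V^\dagger\rho V)_{ll}\,dV=\sum_{i\le k}\Phi_{m+e_i}(\rho)\prod_{j\le k,\ j\ne i}\frac{s_i-s_j+1}{s_i-s_j}.
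$$
Here $m+e_i$ has one box added to row $i$, and the coefficient vanishes if this is not a partition. The terms with $i>M$ vanish on states of rank $M$. Now integrate over $\mu_B$ and divide by $Z(m)/Z(0)$. The left side becomes $\sum_{l\le k}p_l$. On the right, by (6), $\Phi_{m+e_i}$ is replaced by
$$
\frac{Z(m+e_i)}{Z(m)}=\frac{a_i}{|s|}\prod_{j=1}^M\frac{s_i+s_j}{s_i+s_j+1},\qquad |s|=n+MN-\frac{M^2}2 .
$$
This is (16). ∎

For pure states, $M=1$, we recover the familiar value $p_1=(n+1)/(n+N)$. For one copy of a mixed qubit, (16) gives $(p_1,p_2)=(5/8,3/8)$. Other posterior quantities, such as the probability that the state is entangled, can be estimated from independent samples of (5).

## 5. Bures states in an external field

Now let $\mathbb F=\mathbb C$ and $M=N$, so that $D=N^2/2$.

**The weight $(\mathrm{Tr}K\rho)^{-D}$.** Let $K=\mathrm{diag}(r_1^2,\dots,r_N^2)$ with $r_k>0$. We first generate $W$ with law $\propto e^{-\mathrm{Tr}KW}d\nu$. In (9) write $\Omega=\mathrm iV\,\mathrm{diag}(h_j)V^\dagger$, and rename $AV$ as $A$, which leaves $AA^\dagger$ unchanged. The joint density of $h$ and $A$ becomes proportional to
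$$
\prod_{i<j}(h_i-h_j)^2\exp\Big(-\sum_{k,j}(r_k^2+h_j^2)|A_{kj}|^2\Big).
$$
Therefore
$$
W=AA^\dagger,\qquad A_{kj}=\frac{G_{kj}}{\sqrt{r_k^2+h_j^2}},\tag{17}
$$
where $G$ is a Ginibre matrix and $h$ is independent of $G$, with density proportional to
$$
\prod_{i<j}(h_i-h_j)^2\prod_{k,j}(r_k^2+h_j^2)^{-1}.\tag{18}
$$

To sample (18), introduce the Takenaka–Malmquist functions
$$
\varphi_k(x)=\frac{\sqrt{r_k/\pi}}{x+\mathrm ir_k}\prod_{l<k}\frac{x-\mathrm ir_l}{x+\mathrm ir_l},\qquad k=1,\dots,N .
$$
Each $|\varphi_k|^2$ is the Cauchy density of scale $r_k$. For $k>l$, the product $\varphi_k\bar\varphi_l$ extends holomorphically to the upper half-plane and is $O(|x|^{-2})$. So the $\varphi_k$ are orthonormal in $L^2(\mathbb R)$. Each is a polynomial of degree less than $N$ divided by $\prod_l(x+\mathrm ir_l)$. Hence the normalised density (18) equals $|\det[\varphi_k(h_j)]|^2/N!$.

Following [17], we choose the points one at a time. Let $\varphi=(\varphi_1,\dots,\varphi_N)^T$, and let $\Pi_j$ project onto the orthogonal complement of $\varphi(h_1),\dots,\varphi(h_{j-1})$. To obtain $h_j$, repeat the following trial until it succeeds. Pick $k$ uniformly, draw a Cauchy variable $x$ of scale $r_k$, and accept it with probability $|\Pi_j\varphi(x)|^2/|\varphi(x)|^2$.

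The proposal has density $|\varphi|^2/N$, and orthonormality gives $\int|\Pi_j\varphi|^2dx=d_j$, where $d_j=N-j+1$. So $h_j$ has conditional density $|\Pi_j\varphi|^2/d_j$ and takes $N/d_j$ trials on average. By Gram–Schmidt, the product of the conditional densities is $|\det[\varphi_k(h_j)]|^2/N!$, as required.

If an orthonormal basis of the range of $\Pi_j$ is stored, a trial costs $O(Nd_j)$ operations. So does the update of the basis by one Householder reflection. The total expected cost is $O(N^3)$.

Put $z=\int e^{-\mathrm{Tr}KW}d\nu$. Integrating over $S$ in (8) shows that $\rho=W/\mathrm{Tr}W$ has law
$$
z^{-1}\,\Gamma(D)\,(\mathrm{Tr}K\rho)^{-D}d\mu_B(\rho).\tag{19}
$$
This proves Theorem 2(i).

**The Gibbs weight.** Adding a multiple of the identity to $E$, we may assume that its eigenvalues satisfy $\min_k\epsilon_k=0$. Fix $t>0$ and take $K=E+t$. Draw $\rho$ from (19), put $u=\mathrm{Tr}K\rho$, and accept with probability $(u/D)^De^{D-u}\le1$. For every $t>0$ the accepted state has law $\propto e^{-u}d\mu_B\propto e^{-\mathrm{Tr}E\rho}d\mu_B$. It remains to choose $t$ so that acceptance is likely enough.

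The trace $S$ of the matrix (17) has the continuous density
$$
P_t(S)=z(t)^{-1}S^{D-1}e^{-tS}\int e^{-S\,\mathrm{Tr}E\rho}d\mu_B(\rho),\qquad S>0 .
$$
By (19) and Stirling's lower bound, the probability of acceptance is
$$
\Gamma(D)(e/D)^DP_t(1)\ \ge\ \frac{2\sqrt\pi}N\,P_t(1).\tag{20}
$$

Sommers and Życzkowski [4] proved that $z\propto\prod_{k,l=1}^N(r_k+r_l)^{-1}$, with a constant depending only on $N$; see also [1, section 5]. Here $r_k=\sqrt{\epsilon_k+t}$. Differentiating $\log z(t)$ twice gives the mean $b(t)$ and the variance of $S$:
$$
b(t)=\frac12\Big(\sum_kr_k^{-1}\Big)^2,\qquad
\mathrm{Var}\,S=\frac12\sum_kr_k^{-1}\sum_lr_l^{-3}\le2b(t)^2 .\tag{21}
$$
The function $b$ decreases from $\infty$ to $0$, and $\partial_t\log P_t(1)=b(t)-1$. So $P_t(1)$ is largest at the root $t_*$ of
$$
\sum_k(\epsilon_k+t_*)^{-1/2}=\sqrt2 .\tag{22}
$$
We run the algorithm with $t=t_*$. To bound $P_{t_*}(1)$ from below, it suffices to bound $P_t(1)$ for one convenient $t$.

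First we show that $P_t$ is unimodal. Define the decreasing function
$$
\kappa(x)=\frac1\pi\sum_{k,l}\int_0^{\pi/2}e^{-x(r_k^2\cos^2\phi+r_l^2\sin^2\phi)}d\phi .
$$
Since $\int_0^{\pi/2}(p\cos^2\phi+q\sin^2\phi)^{-1}d\phi=\pi/(2\sqrt{pq})$, we have $b(t+v)=\int_0^\infty e^{-vx}\kappa(x)dx$ for $v\ge0$. Integration in $v$ yields
$$
\langle e^{-vS}\rangle=\frac{z(t+v)}{z(t)}=\exp\Big(-\int_0^\infty(1-e^{-vx})\,\kappa(x)\frac{dx}x\Big).
$$
A law of this form with decreasing $\kappa$ is self-decomposable, and every self-decomposable law is unimodal [23].

By (21), $\langle S^2\rangle\le3b^2$. For $b>1$ the Paley–Zygmund inequality then gives
$$
\Pr(S>1)\ge\tfrac13(1-1/b)^2 .\tag{23}
$$
The left side is continuous in $t$. It exceeds $1/12$ for small $t$, and it tends to $0$ as $t\to\infty$ by Markov's inequality. Choose $t$ with $\Pr(S>1)=1/12$. Then (23) forces $b\le2$, so $\langle S^2\rangle\le12$ and $\Pr(S>21)\le12/441$.

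By unimodality, $P_t$ is nondecreasing on $(0,1]$ or nonincreasing on $[1,\infty)$. In the first case $P_t(1)\ge11/12$. In the second,
$$
P_t(1)\ge\frac1{20}\Big(\frac1{12}-\frac{12}{441}\Big)>\frac1{400}.
$$
Hence $P_{t_*}(1)>1/400$. By (20), the mean number of trials is less than $200N/\sqrt\pi<113N$.

Finally, (22) need not be solved exactly. We have $t_*\in[1/2,N^2/2]$, so $O(\log N)$ bisection steps locate some $t\in[t_*,t_*+1/20]$. Since $\partial_t\log P_t(1)\ge-1$, this $t$ needs fewer than $113e^{1/20}N<120N$ trials on average. Theorem 2 is proved. ∎

## 6. Concluding remarks

The product structure of (1) survives when the Bures measure is weighted by powers of the leading minors. The Gaussian matrix becomes a triangular matrix with shifted degrees of freedom, and the Haar matrix is assembled from independent elementary rotations. This holds over all three fields, for every rank, and for all exponents that give a finite measure.

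The posterior formula is specific to Keyl's measurement, and we make no claim about general measurement records. Theorem 2 has been proved only for complex states of full rank. Its extension to other ranks and fields remains open here, as does the question of whether the number of trials can be bounded independently of $N$.

## Appendix. Coordinates on anti-Hermitian matrices

**Lemma 2.** *There is a diffeomorphism $\Omega\mapsto(y_{ij})_{i\le j}$ from the anti-Hermitian $M\times M$ matrices onto $(\mathrm{Im}\,\mathbb F)^M\times\mathbb F^{M(M-1)/2}$ for which (11), (12) and (13) hold.*

**Proof.** We reveal the entries of $\Omega$ one at a time and follow a Gram–Schmidt orthogonalisation.

*Setting.* We use row vectors in $\mathbb F^{2M}$, with scalars acting on the left and standard basis $e_1,\dots,e_M,f_1,\dots,f_M$. Let $J$ interchange $e_l$ and $f_l$, and put $[p,q]=pJq^\dagger$. Define
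$$
v_i^j=e_i+\sum_{l\le j}\Omega_{il}f_l,\qquad v_i=v_i^M .
$$
Since $\Omega_{il}+\bar\Omega_{li}=0$, we have for $j\ge i-1$
$$
[v_i^j,v_l]=0\ \ (l<i),\qquad[v_i^j,v_i^j]=0,\qquad[v_i^j,f_l]=\delta_{il},\qquad[f_k,f_l]=0.\tag{A.1}
$$

Start with the list $(f_M,\dots,f_1)$ and go through the pairs $i\le j$ in lexicographic order. Step $(i,i)$ replaces the last member, which is $f_i$, by $v_i^i$. Step $(i,j)$, $j>i$, replaces the adjacent pair $(f_j,v_i^{j-1})$ by $(v_i^j,f_j)$. After step $(i,j)$ the list is
$$
(v_1,\dots,v_{i-1},\ f_M,\dots,f_{j+1},\ v_i^j,\ f_j,\dots,f_{i+1}),
$$
with $v_i^j$ in position $M+i-j$. Its $M$ members are linearly independent and depend only on the entries of $\Omega$ already visited. By (A.1), the form $[\cdot,\cdot]$ vanishes on their span.

At each stage let $q_1,\dots,q_M$ be the Gram–Schmidt orthonormalisation of the list. The *height* of a member is its distance from the span of the preceding members. Let $Q=(X,Y)$ be the matrix with rows $q_k$, split into two square blocks. From $QQ^\dagger=1$ and $QJQ^\dagger=0$ we get two facts: the vectors $q_k$ and $q_kJ$ together form an orthonormal basis of $\mathbb F^{2M}$, and the matrices $X\pm Y$ are unitary. Set
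$$
U=(X-Y)(X+Y)^\dagger .
$$
Initially $X=0$, so $U=-1$, and all heights equal 1.

*Step $(i,i)$.* Let $\ell$ be the height of $f_i$, and put $w=v_i^{i-1}$. By (A.1), $[w,q_k]=0$ for $k<M$ and $[w,q_M]=1/\ell$. Modulo the first $M-1$ members we therefore have
$$
w\equiv c\,q_M+\ell^{-1}q_MJ
$$
for some $c\in\mathbb F$. The relation $[w,w]=0$ says that $c$ is imaginary. Define the imaginary number
$$
y_{ii}=\ell c+\ell^2\,\Omega_{ii}.
$$
Then $v_i^i\equiv\ell^{-1}(y_{ii}q_M+q_MJ)$. The new last height is $\sqrt{\tau_{ii}}/\ell$, and the new last row of $Q$ is $(y_{ii}q_M+q_MJ)/\sqrt{\tau_{ii}}$. Consequently the last row of $X+Y$ is multiplied on the left by $\bar\omega_i$, and that of $X-Y$ by $-\omega_i$. This is the first rule in (4).

*Step $(i,j)$, $j>i$.* Put $k=M+i-j$, and let $\ell,\ell'$ be the heights of $f_j$ and $v_i^{j-1}$. Modulo the first $k-1$ members,
$$
f_j\equiv\ell q_k,\qquad v_i^{j-1}\equiv c\,q_k+\ell'q_{k+1}
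$$
for some $c\in\mathbb F$. Define
$$
y_{ij}=(c+\ell\,\Omega_{ij})/\ell' .
$$
Then $v_i^j\equiv\ell'(y_{ij}q_k+q_{k+1})$. The new rows $k$ and $k+1$ of $Q$ are
$$
\frac{y_{ij}q_k+q_{k+1}}{\sqrt{\tau_{ij}}},\qquad\frac{q_k-\bar y_{ij}q_{k+1}}{\sqrt{\tau_{ij}}},
$$
and the new heights of $v_i^j$ and $f_j$ are $\ell'\sqrt{\tau_{ij}}$ and $\ell/\sqrt{\tau_{ij}}$. The span of the first $k+1$ members is unchanged, and so are all other rows and heights. Thus $Q\leftarrow R_{ij}Q$, which gives the second rule in (4).

*Heights and Jacobian.* By induction, the squared height of $f_j$ just before step $(i,j)$ is $\prod_{l<i}\tau_{lj}^{-1}$, and the squared height of $v_i^j$ is $\prod_{l\le j}\tau_{il}$. The final list consists of the rows of $(1,\Omega)$, whose Gram matrix is $LL^\dagger$. Its heights are the $L_{ii}$, which proves (11).

Each $y_{ij}$ is an invertible affine function of $\Omega_{ij}$, with coefficients depending smoothly on earlier entries. So $\Omega\mapsto y$ is a triangular diffeomorphism onto the stated space, and its Jacobian is the product of the factors
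$$
d\Omega_{ii}=\Big(\prod_{l<i}\tau_{li}\Big)^{\beta-1}dy_{ii},\qquad
d\Omega_{ij}=\Big(\prod_{l<j}\tau_{il}\prod_{l<i}\tau_{lj}\Big)^{\beta/2}dy_{ij}\quad(i<j).\tag{A.2}
$$
In the off-diagonal factors $\tau_{pp}$ occurs $M-p$ times. For $p<q$, the variable $\tau_{pq}$ occurs $2(M-q)$ times in the first product and $q-p-1$ times in the second. It also occurs in $d\Omega_{qq}$. Its total exponent is
$$
\tfrac\beta2(2M-p-q-1)+\beta-1=\tfrac\beta2(2M-p-q+1)-1,
$$
which proves (12).

*The final matrix.* At the end $X=L^{-1}$ and $Y=L^{-1}\Omega$. Since $X+Y$ is unitary,
$$
U=L^{-1}(1-\Omega)(1+\Omega)^{-1}L,\qquad 1+U=2L^{-1}(X+Y)^\dagger .\tag{A.3}
$$
The second identity gives (13). ∎
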